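# Weak continuity implies qualitative robustness: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent, identically distributed data in a separable metric space, a procedure represented by a functional weakly continuous at $P$ is qualitatively robust at $P$, in the large-sample sense. We derive Mizera's set-valued version of this theorem of Hampel from the definition of the Prokhorov metric and Chebyshev's inequality alone, and add a short proof of its converse for regular representations.

*Keywords and phrases:* qualitative robustness, weak continuity, Prokhorov metric.

## 1. Qualitative robustness

Hampel [6] proposed to call a statistical procedure robust if a slight change in the law of the data changes the law of the outcome only slightly. Both changes are measured in the Prokhorov metric.

For a subset $E$ of a metric space and $r>0$, let $E^r$ be the union of the open balls of radius $r$ centered in $E$. This set is open, $\emptyset^r=\emptyset$, and $(E^r)^s\subseteq E^{r+s}$. The Prokhorov distance of two Borel probabilities is

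$$
\pi(P,Q)=\inf\{r>0:\ P(E)\le Q(E^r)+r\ \text{ for all Borel } E\}. \tag{1}
$$

Closed neighborhoods would give the same infimum.

Throughout, the data $X_1,\dots,X_n$ lie in a separable metric space $\mathcal X$, and the outcome $t_n$ of the procedure lies in a metric space $(\Theta,\ell)$. Neither space has to be complete. When the data are independent with common law $Q$, we write $\mathcal L_Q(t_n)$ for the law of $t_n$, and $\mathbb Q_n$ for the empirical probability, which gives mass $1/n$ to each observation.

**Definition 1.** A procedure $t_n$ is *qualitatively robust* at $P$ if to every $\epsilon>0$ there correspond $\delta>0$ and $n_0$ such that

$$
\pi(\mathcal L_P(t_n),\mathcal L_Q(t_n))\le\epsilon\quad\text{whenever }\pi(P,Q)<\delta\text{ and }n\ge n_0 .
$$

This is the large-sample form of the notion, used by Huber [7] and Mizera [9]. It makes no difference which of the inequalities are strict, but it matters that $n_0$ does not depend on $Q$.

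The procedures of interest are *represented by a functional* $T$: their outcome is $T(\mathbb Q_n)$. As the median shows, this need not be a single point. We therefore let $T$ assign a nonempty subset of $\Theta$ to each probability in its domain. Following Mizera [9], a *lawful version* of the procedure is a measurable, possibly randomized, selection $t_n$ such that $t_n\in T(\mathbb Q_n)$ almost surely. For the median, one may take the midpoint of the median interval, or a point drawn uniformly from it.

## 2. Weak continuity

**Definition 2.** A functional $T$ is *weakly continuous* at a point $P$ of its domain if to every $\epsilon>0$ there corresponds $\alpha>0$ such that $\ell(\theta,\tau)<\epsilon$ whenever $\theta\in T(P)$, $\tau\in T(Q)$ and $\pi(P,Q)\le\alpha$.

Hampel [6] deduced robustness from weak continuity when, in addition, each $t_n$ is continuous in the data. Cuevas [3] extended the theory to Polish $\Theta$. Huber [7] needed no continuity of $t_n$, but worked with real data and the Lévy metric. The following general form is Theorem 1 of Mizera [9], where $\mathcal X$ is also assumed complete.

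**Theorem 1.** *Let $\mathcal X$ be separable, and let a procedure be represented by a functional $T$ that is weakly continuous at $P$. Then each of its lawful versions is qualitatively robust at $P$.*

The difficulty is to show that $\mathbb Q_n$ is likely to be near $P$, from a sample size that is the same for all $Q$ near $P$. Mizera [9] does this in four lemmas. They use tightness, the bounded Lipschitz metric, covering numbers of a function class, an empirical process bound from Dudley, Giné and Zinn [5], and conditioning on the number of observations near a compact set. The theorem of Strassen [10] then finishes the proof.

Our proof uses none of these tools. We fix a finite set $F$ lying close to most of the mass of $P$, and replace an arbitrary Borel set by the points of $F$ close to it. Only finitely many sets remain to be examined, and they do not depend on $Q$. Chebyshev's inequality does the rest. The replacement adapts a textbook device, whose origin is discussed in Section 4.

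For completeness we also prove the converse, Theorem 2 of [9], under the regularity condition introduced there.

**Definition 3.** The representation by $T$ is *regular* if, for every $Q$ in the domain of $T$:

(i) under sampling from $Q$, the distance from any lawful version $t_n$ to $T(Q)$ tends to $0$ in probability;

(ii) every $\tau\in T(Q)$ is a limit of $T(Q_\nu)$, for some empirical probabilities $Q_\nu$ that converge weakly to $Q$ and at which $T$ is single-valued.

**Theorem 2.** *Let $\mathcal X$ be separable, let the representation by $T$ be regular, and let $P$ be in the domain of $T$. If one lawful version is qualitatively robust at $P$, then $T$ is weakly continuous at $P$.*

## 3. Proofs

*Proof of Theorem 1.* Fix $\epsilon>0$, and let $U$ be the open ball of radius $\epsilon/2$ about a point of $T(P)$. By weak continuity, there is $\delta>0$ such that $T(R)\subseteq U$ for all $R$ in the domain of $T$ with $\pi(P,R)\le3\delta$. Countably many open $\delta$-balls cover $\mathcal X$, so some finite set $F$, say of $k$ points, has $P(F^\delta)\ge1-\delta$. Let

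$$
\pi(P,Q)<\delta\quad\text{and}\quad n\ge \frac{2^k}{4\delta^2\epsilon}. \tag{2}
$$

For a Borel set $B$, the frequency $\mathbb Q_n(B)$ has mean $Q(B)$ and variance at most $1/(4n)$. By Chebyshev's inequality, applied once for each subset of $F$, the event

$$
Q(A^{2\delta})\le\mathbb Q_n(A^{2\delta})+\delta\quad\text{for all }A\subseteq F \tag{3}
$$

has probability at least $1-2^k/(4n\delta^2)\ge1-\epsilon$.

Suppose that (3) occurs. Given a Borel set $E\subseteq\mathcal X$, put $A=F\cap E^\delta$. A point of $F$ at distance less than $\delta$ from a point of $E$ belongs to $A$, so $E\cap F^\delta\subseteq A^\delta$. Using in turn the choice of $F$, the bound $\pi(P,Q)<\delta$, the event (3), and $A\subseteq E^\delta$, we get

$$
P(E)\le P(A^\delta)+\delta\le Q(A^{2\delta})+2\delta\le\mathbb Q_n(A^{2\delta})+3\delta\le\mathbb Q_n(E^{3\delta})+3\delta. \tag{4}
$$

Thus $\pi(P,\mathbb Q_n)\le3\delta$, and so $T(\mathbb Q_n)\subseteq U$. Every lawful version therefore satisfies

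$$
\mathcal L_Q(t_n)(U)\ge1-\epsilon \tag{5}
$$

under (2). In particular, this holds for $Q=P$.

Now let $C\subseteq\Theta$ be Borel. If $C$ misses $U$, then $\mathcal L_P(t_n)(C)\le\epsilon$. If $C$ meets $U$, then $U\subseteq C^\epsilon$, so $\mathcal L_Q(t_n)(C^\epsilon)\ge1-\epsilon$. Either way, $\mathcal L_P(t_n)(C)\le\mathcal L_Q(t_n)(C^\epsilon)+\epsilon$. Hence $\pi(\mathcal L_P(t_n),\mathcal L_Q(t_n))\le\epsilon$. $\square$

The converse follows by the usual argument from consistency, as in [6] and [9]. Here, and only here, we use two standard facts: $\pi$ is a metric, and on a separable space weak convergence implies convergence in $\pi$ (Dudley [4], Theorems 11.3.1 and 11.3.3).

*Proof of Theorem 2.* Fix $0<\epsilon<1/3$, and take $\delta$ and $n_0$ from Definition 1, applied with $\epsilon/3$. Let $\mathcal D$ be the set of those $R$ with $\pi(P,R)<\delta$ at which $T$ is defined and single-valued.

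Given $R,R'\in\mathcal D$, let $U,U'$ be the open $\epsilon$-balls about $T(R)$ and $T(R')$. By (i), for some $n\ge n_0$ both $\mathcal L_R(t_n)(U)$ and $\mathcal L_{R'}(t_n)(U')$ exceed $1-\epsilon$. By robustness, the Prokhorov distance of these two laws is at most $2\epsilon/3<\epsilon$, so

$$
\mathcal L_{R'}(t_n)(U^\epsilon)>1-2\epsilon>\epsilon .
$$

Hence $U^\epsilon$ meets $U'$, and $\ell(T(R),T(R'))<3\epsilon$.

If $\pi(P,Q)<\delta$, then by (ii) every $\theta\in T(P)$ and every $\tau\in T(Q)$ is a limit of values of $T$ on $\mathcal D$. Therefore $\ell(\theta,\tau)\le3\epsilon$. $\square$

## 4. Final remarks

Reducing all Borel sets to the unions of finitely many small ones is not a new idea. It is how one proves that weak convergence implies convergence in $\pi$; see Billingsley [2], Section 6, or Dudley [4], Section 11.3. Laws of large numbers for empirical probabilities drawn from varying laws are also known; see Wellner [11] and Beran, Le Cam and Millar [1]. The contribution of this note is the observation that the reduction, carried out with balls centered in $F$, passes from $P$ through $Q$ to $\mathbb Q_n$ in the single line (4), and that Theorem 1 needs no further machinery.

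Besides that of [9], we know of two routes to the theorem on general spaces. Both can be written briefly, but only by quoting results that do the work of (4).

The first, whose idea goes back to Hampel [6], couples the sample from $Q$ with a sample from $P$ and compares their empirical probabilities. It needs the hard direction of Strassen's theorem to obtain the coupling, and then Varadarajan's theorem that the empirical probabilities of the second sample converge to $P$.

The second applies a law of large numbers to finitely many continuous test functions; Zähle [12] argues in this spirit on locally compact spaces. To reach Theorem 1 in this way, one needs the theorem that $\pi$ generates the weak topology, in both directions. Its standard proof already contains a covering argument like ours, together with the portmanteau theorem.

The more general Hampel-type theorems of Krätschmer, Schied and Zähle [8] and Zähle [12, 13] rest on a uniform, or locally uniform, law of large numbers for $\mathbb Q_n$, which has to be supplied separately. In the classical setting, (3) and (4) supply the locally uniform law.

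The direct argument also yields explicit constants. If Definition 2 gives the radius $\alpha$ for $\epsilon/2$, then $\delta=\alpha/3$ works, with the sample size in (2). The passage through the bounded Lipschitz metric in [9] leads to $\delta$ of order $\alpha^2$. Moreover, the event (3) involves only finitely many frequencies, so no question arises about the measurability of $T$ or of suprema over function classes.

Finally, independence enters only through a variance. Suppose that each $X_i$ has a conditional law $Q_i$ given its predecessors, with $\pi(P,Q_i)<\delta$ almost surely, and let $Q$ be the random average of $Q_1,\dots,Q_n$. The second inequality in (4) holds for each $Q_i$, and hence for $Q$. Also, $n(\mathbb Q_n(B)-Q(B))$ is a sum of $n$ martingale differences, each of variance at most $1/4$, so (3) keeps its probability bound. Thus (5), and the comparison with $\mathcal L_P(t_n)$ that follows it, remain valid for such dependent data, with the same $\delta$ and the same sample size.

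## References

[1] Beran, R. J., Le Cam, L. and Millar, P. W. (1987). Convergence of stochastic empirical measures. *J. Multivariate Anal.* **23** 159–168.

[2] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

[3] Cuevas, A. (1988). Qualitative robustness in abstract inference. *J. Statist. Plann. Inference* **18** 277–289.

[4] Dudley, R. M. (2002). *Real Analysis and Probability.* Cambridge University Press, Cambridge.

[5] Dudley, R. M., Giné, E. and Zinn, J. (1991). Uniform and universal Glivenko–Cantelli classes. *J. Theoret. Probab.* **4** 485–510.

[6] Hampel, F. R. (1971). A general qualitative definition of robustness. *Ann. Math. Statist.* **42** 1887–1896.

[7] Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

[8] Krätschmer, V., Schied, A. and Zähle, H. (2014). Comparative and qualitative robustness for law-invariant risk measures. *Finance Stoch.* **18** 271–295.

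[9] Mizera, I. (2010). Qualitative robustness and weak continuity: the extreme unction? In *Nonparametrics and Robustness in Modern Statistical Inference and Time Series Analysis. IMS Collections* **7** 169–181.

[10] Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

[11] Wellner, J. A. (1981). A Glivenko–Cantelli theorem for empirical measures of independent but non-identically distributed random variables. *Stochastic Process. Appl.* **11** 309–312.

[12] Zähle, H. (2015). Qualitative robustness of statistical functionals under strong mixing. *Bernoulli* **21** 1412–1434.

[13] Zähle, H. (2016). A definition of qualitative robustness for general point estimators, and examples. *J. Multivariate Anal.* **143** 12–31.
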